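# How Many Rays Does the Minimax Kernel Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels for multi-instance learning can summarize a bag by summing over its instances or by recording their extremes. Gärtner, Flach, Kowalczyk and Smola proposed a kernel of each kind and proved a separation theorem for the first. This paper supplies one for the second, the minimax kernel. We ask how many linear features it needs to separate every multi-instance concept given by a halfspace with margin $\gamma$, on bags of $m$ points in the $d$-dimensional unit ball. For large bags in high dimension the answer is $d\,m^{1+1/\gamma^2}$ up to powers of $\log m$, whatever the degree of the kernel. For bags of fixed size the degree matters: $\Theta(d\gamma^{2-m})$ features are necessary and sufficient if it is unrestricted, while degree one needs exponentially many in $1/\gamma$. The lower bounds hold for every choice of linear features.

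## 1. Introduction

In a multi-instance (MI) problem an example is a bag of vectors, and a single positive vector makes the bag positive. Gärtner et al. (2002) introduced two kernels for such data. The MI kernel sums a power of an instance kernel over all pairs of instances. It provably separates an MI concept whenever the underlying concept has a margin. The minimax kernel keeps only the minimum and maximum of each feature and applies a polynomial kernel to them. It was proposed as the cheaper alternative, without a guarantee. It won on the Musk dataset with small bags and lost on the one with large bags, and its authors attributed this to bag size.

Unlike the MI kernel, the minimax kernel gains information when linearly redundant features are added, because the maximum of $x_1+x_2$ over a bag is not determined by the maxima of $x_1$ and $x_2$. Borrowing a word from the drug activity application, we call a linear feature a *ray*. How many rays does the minimax kernel need to have the same guarantee as the MI kernel?

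We answer this question for large and for small bags, in sufficiently high dimension. Table 1 lists the results. The exponent $1+1/\gamma^2$ exceeds $2$ for every margin $\gamma<1$. On large bags, a minimax statistic that guarantees separation therefore takes longer to read than the MI kernel takes to evaluate.

*Table 1.* Number of rays needed ($\kappa$ and $C$ are positive constants).

| Regime | Any degree | Degree one |
|---|---|---|
| $\gamma$ fixed, $m$ large | $d\,m^{1+1/\gamma^2+o(1)}$ | $d\,m^{1+1/\gamma^2+o(1)}$ |
| $m$ fixed, $\gamma$ small | $\Theta(d\gamma^{2-m})$ | between $e^{\kappa\sqrt m/\gamma}$ and $d\,e^{C\sqrt{m\log m}/\gamma}$ |

Section 2 defines the problem and reviews earlier work. Section 3 collects the known results that we use. Section 4 treats large bags. Sections 5 and 6 treat small bags, first with unrestricted degree and then with degree one. We close with the questions that remain.

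## 2. The Minimax Setting

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $d,m\ge2$ and $0<\gamma<1$. A *bag* is a nonempty set $X\subseteq B$ with at most $m$ elements. Its support function is $h_X(u)=\max_{x\in X}\langle u,x\rangle$.

**Definition 2.1** *A concept with margin $\gamma$ is a pair $(c,\theta)$ with $|c|=1$ and $\theta\in\mathbb R$. An instance $x$ is negative if $\langle c,x\rangle\le\theta$ and positive if $\langle c,x\rangle\ge\theta+\gamma$. A bag is negative if all its instances are negative. It is positive if each instance is negative or positive and at least one is positive.*

Up to rescaling, this is the margin condition of Gärtner et al. (2002) for a linear instance kernel. Their minimax statistic is the bounding box of the bag. With the original coordinates alone it expresses very little.

**Proposition 2.2** *Let $A\subseteq\mathbb R^d$ be the set of negative instances of an arbitrary concept, and let $m\ge3$. The bounding box determines the MI label of every set of at most $m$ points if and only if $A$ is a product of intervals.*

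**Proof:** If $A$ is such a product, a set lies in $A$ exactly when its bounding box does. Conversely, let $x,y\in A$ and let $z$ lie in their bounding box. The sets $\{x,y\}$ and $\{x,y,z\}$ have the same box, so $z\in A$. Thus $A$ is convex and closed under exchanging coordinates between its points. It is therefore the product of its coordinate projections, which are intervals. $\square$

For a system $U=(u_1,\dots,u_N)$ of nonzero vectors, the rays, put
$$s_U(X)=\big(-h_X(-u_j),\,h_X(u_j)\big)_{j\le N},\qquad k_{U,p}(X,Y)=(\langle s_U(X),s_U(Y)\rangle+1)^p .$$
This is the minimax kernel on the features $\langle u_j,x\rangle$. It *separates* a concept if some polynomial of degree at most $p$ in $s_U(X)$ is positive on all positive bags and negative on all negative bags. The statistics of each class form a compact set, so the margin is then nonzero.

**Definition 2.3** *$N_1(d,m,\gamma)$ is the least size of a system $U$ such that $k_{U,1}$ separates every concept with margin $\gamma$. $N_\infty(d,m,\gamma)$ is the least size of a system $U$ such that every such concept is separated by $k_{U,p}$ for some $p$.*

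Clearly $N_\infty\le N_1$, and the lengths of the rays do not matter. Both numbers are nondecreasing in $d$, as one sees by projecting the rays onto a subspace. By the Stone–Weierstrass theorem, some degree separates a concept if and only if no positive bag has the same statistic as a negative bag. Lower bounds on $N_\infty$ therefore apply to every classifier built on $s_U$.

Earlier work falls into three groups. In MI learning, Sabato and Tishby (2012) bound the sample complexity and Doran and Ray (2014) analyze MI support vector machines. The minimax kernel remains in use (Bao et al., 2018), but we know of no separation theorem for it.

The closest work is in convex geometry. Graham and Oberman (2017) approximate a convex hull from its extreme points in random directions, with a bound exponential in $d$. Bhattacharyya et al. (2023) show that the maximizers in $m^{O(1/\delta^2)}$ random directions approximate a polytope with $m$ vertices, fixed in advance, within $\delta$ times its diameter. Here only the extreme values are kept, and one system of directions must serve all bags. We find the exact exponent for this task, with a lower bound that also covers non-random systems. If *all* order statistics are kept, $2md+1$ generic directions already determine the bag (Dym & Gortler, 2022).

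The third group concerns retrieval. Dhulipala et al. (2024) construct embeddings whose inner products approximate $h_X(c)$, and Jayaram et al. (2026) prove near-optimal lower bounds on the dimension of such embeddings. Those bounds concern a bilinear read-out. They do not constrain $N_\infty$, since a nonlinear classifier can recover a bag from $dm$ suitably chosen numbers.

## 3. Planks and Random Directions

Logarithms are natural unless marked otherwise, and $Z$ is a standard normal variable. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

### 3.1 Standard Estimates

We use the following facts (Ball, 1997; Vershynin, 2012; Boucheron et al., 2013).

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The maximum of $n$ such functions has mean at most $\sqrt{2\log n}$ above the largest individual mean.
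- A standard Gaussian matrix with $K$ rows and at most $K$ columns has operator norm at most $3\sqrt K$, except with probability $2e^{-K/2}$.
- For $\eta\le1$, every subset of the unit ball of $\mathbb R^n$ contains an $\eta$-net with at most $(3/\eta)^n$ points.
- For $n\ge3$, a coordinate $T_n$ of a uniform unit vector in $\mathbb R^n$ has density $f_n(t)=f_n(0)(1-t^2)^{(n-3)/2}$, where $f_n(0)\ge\max(1/2,\kappa\sqrt n)$. Moreover $\Pr(|T_n|\ge t)\le2e^{-nt^2/2}$ and $\mathbb ET_n^{2k}\le(2k-1)!!/n^k$.

### 3.2 Planks

Ball's complex plank theorem states that for unit vectors $v_j$ in $\mathbb C^n$ and numbers $t_j\ge0$ with $\sum t_j^2\le1$, some unit vector $z$ satisfies $|\langle v_j,z\rangle|\ge t_j$ for all $j$ (Ball, 2001; Ortega-Moreno, 2021). Taking real $v_j$ and writing $z=x+iy$ gives:

**Proposition 3.1** *Let $v_j$ be finitely many unit vectors in a Euclidean space, and let $a_j\ge0$ with $\sum a_j^2\le1/2$. There are $x,y$ in its unit ball with $\max(|\langle v_j,x\rangle|,|\langle v_j,y\rangle|)\ge a_j$ for all $j$.*

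We also need the inequality of Šidák (1967).

**Proposition 3.2** *Centered jointly Gaussian variables $G_j$ satisfy $\Pr(|G_j|\le b_j\text{ for all }j)\ge\prod_j\Pr(|G_j|\le b_j)$.*

## 4. Separating Large Bags

### 4.1 Finding a Positive Instance

A classifier for $c$ can average over the rays that are unusually well aligned with $c$. Such directions are also used by Pham (2021) and Bhattacharyya et al. (2023). With $G$ standard Gaussian in $c^\perp$, define
$$A_\sigma(X,c)=\mathbb E\,h_X(c+G/\sigma).$$
Convexity and subadditivity of $h_X$ give
$$h_X(c)\le A_\sigma(X,c)\le h_X(c)+\sqrt{2\log m}/\sigma. \tag{1}$$

**Lemma 4.1** *Let $\sigma\ge1$ and $0<\delta\le1/2$, and let $\mathcal C$ be a set of at most $(3/\delta)^d$ unit vectors. There is a system $U$ of at most*
$$C\,dm\,\sigma e^{\sigma^2/2}\delta^{-3}\log(m/\delta)$$
*rays such that, for each $c\in\mathcal C$, some linear function of $s_U(X)$ is within $\delta$ of $A_\sigma(X,c)$ on all bags.*

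**Proof:** Put $K=\lceil C_0dm\delta^{-2}\log(m/\delta)\rceil$ and $I=[\sigma,\sigma+\delta/(4\sigma)]$. Then $q=\Pr(Z\in I)\ge\kappa\delta e^{-\sigma^2/2}/\sigma$. Draw $\lceil2K/q\rceil$ independent standard Gaussian rays.

Fix $c\in\mathcal C$. By the Chernoff bound, at least $K$ rays $g$ have $\langle g,c\rangle\in I$, except with probability $e^{-K/4}$. Call the first $K$ of them $g_1,\dots,g_K$. Their projections $G_j$ onto $c^\perp$ are independent standard Gaussian vectors. The linear function $(K\sigma)^{-1}\sum_jh_X(g_j)$ is within $\delta/4$ of
$$\hat A(X)=\frac1K\sum_{j\le K}h_X(c+G_j/\sigma).$$

As a function of $(G_1,\dots,G_K)$, this is $K^{-1/2}$-Lipschitz. It is therefore within $\delta/4$ of its mean $A_\sigma(X,c)$, except with probability $2e^{-K\delta^2/32}$. Apply this to all bags drawn from an $\eta$-net of $B$, where $\eta=\delta/(10m)$.

Moving the instances by vectors $\Delta_i$ of length at most $\eta$ changes $h_X(c+G/\sigma)$ by at most $\eta+\sum_i|\langle G,\Delta_i\rangle|$. Hence $A_\sigma$ changes by at most $\eta(1+m)$. If the matrix with rows $G_j$ has norm at most $3\sqrt K$, then $\hat A$ changes by at most $\eta(1+3m)$. These two changes total at most $\delta/2$, so the error is at most $\delta$ on every bag.

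The failure probability over all $c\in\mathcal C$ is at most
$$(3/\delta)^d\big(e^{-K/4}+2e^{-K/2}+2(3/\eta)^{dm}e^{-K\delta^2/32}\big),$$
which is below $1$ for a large absolute constant $C_0$. $\square$

**Lemma 4.2** *For all $d,m,\gamma$ we have $N_1\le d\,m^{1+1/\gamma^2}(C\gamma^{-1}\log m)^C$.*

**Proof:** Put $\delta=\gamma^3/(20\log m)$ and $\sigma=\sqrt{2\log m}/(\gamma-5\delta)$. Apply Lemma 4.1 to a $\delta$-net of the sphere. Given a concept $(c,\theta)$, let $F$ be the linear function belonging to a nearest net point. Since $h_X$ is 1-Lipschitz, (1) gives
$$h_X(c)-2\delta\le F(X)\le h_X(c)+\gamma-3\delta .$$
Thus $F\le\theta+\gamma-3\delta$ on negative bags and $F\ge\theta+\gamma-2\delta$ on positive bags.

Finally, $(1-x)^{-2}\le1+6x$ on $[0,1/2]$. With $x=5\delta/\gamma$ this gives $\sigma^2/2\le\gamma^{-2}\log m+3/2$, and the bound on the number of rays follows. $\square$

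### 4.2 Hiding a Positive Instance

Suppose that a unit vector $c$ and a nonempty set $X\subseteq B\cap c^\perp$ of at most $m-1$ points satisfy
$$h_X(\pm u_j)\ge\gamma|\langle u_j,c\rangle|\quad\text{for all }j\text{ and both signs}. \tag{2}$$
For the concept $(c,0)$, the bag $X$ is negative and $X\cup\{\gamma c\}$ is positive. By (2) they have the same statistic, so no degree separates them.

We build such a set in two stages. Random points satisfy (2) for most rays, and the plank theorem handles the rest.

**Lemma 4.3** *For each $\gamma$ there is $m_0$ such that, for $m\ge m_0$ and $d\ge\log^2m$,*
$$N_\infty>d\,m^{1+1/\gamma^2}(\log m)^{-5/\gamma^2}.$$

**Proof:** Write $L=\log m$, and take $m$ large in terms of $\gamma$ throughout. Let $u_1,\dots,u_N$ be unit rays with $N\le dm^{1+1/\gamma^2}L^{-5/\gamma^2}$.

Choose $c$ uniformly on the sphere. Then choose independent uniform unit vectors $x_1,\dots,x_k$ in $c^\perp$, where $k=\lfloor m/4\rfloor$. Write
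$$u_j=t_jc+\sqrt{1-t_j^2}\,v_j,\qquad a_j=\frac{\gamma|t_j|}{\sqrt{1-t_j^2}},$$
with $v_j$ a unit vector in $c^\perp$. For a symmetric set $X\subseteq c^\perp$, condition (2) reads $h_X(v_j)\ge a_j$. Call ray $j$ *exposed* if $\max_i|\langle v_j,x_i\rangle|<a_j$. Let $W$ be the sum of $a_j^2$ over the exposed rays with $t_j^2\le1/3$. For these rays, $a_j^2\le\frac32t_j^2\le\frac12$.

Put $\tau^2=2(L-2\log L)/d$, so that $d\tau^4\le4$. We bound the contribution of one ray to $\mathbb EW$ in two parts.

First consider $a_j\le\tau$. On the interval $[\tau,\tau+1/(d\tau)]$ we have $t^2\le\tau^2+3/d$. Since $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$, the density of $T_{d-1}$ there is at least $\kappa\sqrt d\,e^{-d\tau^2/2}=\kappa\sqrt d\,L^2/m$. Hence
$$\Pr(|T_{d-1}|\ge\tau)\ge\kappa L^{3/2}/m .$$
Given $c$, a ray with $a_j\le\tau$ is therefore exposed with probability at most $e^{-\kappa L^{3/2}}\le m^{-1/\gamma^2}$. This part contributes at most $\tau^2m^{-1/\gamma^2}$.

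Now consider $a_j>\tau$. This means $t_j^2>r$, where $r=\tau^2/(\gamma^2+\tau^2)\ge\tau^2/\gamma^2-\tau^4/\gamma^4$. Integrating the tail bound for $T_d$ gives
$$\mathbb E[t_j^2;\,t_j^2>r]\le2(r+2/d)e^{-dr/2}\le C_\gamma\frac Ld\Big(\frac{L^2}m\Big)^{1/\gamma^2}.$$

Together the two parts contribute at most $d^{-1}m^{-1/\gamma^2}L^{4/\gamma^2}$. Thus $\mathbb EW\le m/L$, and $\Pr(W>m/100)<1/2$. Also, since $L\le\sqrt d$,
$$\Pr(\text{some }t_j^2>1/3)\le2Ne^{-d/6}<1/2 .$$
Fix an outcome in which neither event occurs.

Put each exposed ray in its own group, and let the weight of a group be its sum of $a_j^2$. Merge groups of weight at most $1/4$ in pairs for as long as possible. This leaves at most $4W+1$ groups, each of weight at most $1/2$. For each group, Proposition 3.1 in $c^\perp$ gives four points $\pm x,\pm y$ that satisfy (2) for its rays. Let $X$ consist of these points and the $\pm x_i$. Then (2) holds for every ray, and $|X|\le m/2+16W+4\le m-1$. $\square$

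Lemmas 4.2 and 4.3 together give the main theorem.

**Theorem 4.4** *For each $0<\gamma<1$ there are $m_0$ and $C_\gamma$ such that, for $m\ge m_0$ and $d\ge\log^2m$,*
$$d\,m^{1+1/\gamma^2}(\log m)^{-C_\gamma}\le N_\infty\le N_1\le d\,m^{1+1/\gamma^2}(\log m)^{C_\gamma}.$$

The two factors have different origins. About one ray in $m^{1/\gamma^2}$ is aligned well enough with $c$ to see past $m$ random negative instances. A bag chosen with knowledge of the rays can block about $dm$ of those.

**Example 4.1** *With the instance kernel $1+\langle x,y\rangle$, the MI kernel separates all our concepts with exponent $p=O(\gamma^{-1}\log m)$ (Gärtner et al., 2002, Lemma 4.2). In the range of Theorem 4.4, one evaluation takes $O(dm^2)$ arithmetic operations. At $\gamma=1/2$, a minimax statistic with the same guarantee has at least $d\,m^{5-o(1)}$ entries.*

## 5. Separating Small Bags

For fixed $m$ we can determine $N_\infty$ up to a constant factor. The upper bound places nets of directions in $O_m(d)$ low-dimensional subspaces. Its last step is the general position argument familiar from recovering finite sets from their projections (Heppes, 1956).

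**Lemma 5.1** *If $d\ge m$, then $N_\infty\le C_md\gamma^{2-m}$.*

**Proof:** Let $q=m-1$. We first find $a>0$, depending only on $m$, and linear maps $A_1,\dots,A_L:\mathbb R^d\to\mathbb R^q$ with $L=C_md$, having the following property. For every $q$-dimensional subspace $E$, more than $m^2d$ of the maps satisfy
$$a|z|\le|A_\ell z|\le|z|/a\quad\text{for all }z\in E. \tag{3}$$

Choose $a\le1/2$ so that a standard Gaussian $q\times q$ matrix has all singular values in $[2a,1/(2a)]$ with probability at least $3/4$. Let the $A_\ell$ be independent standard Gaussian matrices, and fix a $d\times q$ matrix $Q$ with orthonormal columns. By Hoeffding's inequality, at least $L/2$ of the matrices $A_\ell Q$ have their singular values in that interval, except with probability $e^{-L/8}$.

Take an $\eta$-net of all such $Q$ in the Frobenius norm, with $\eta=a/(6\sqrt q)$ and at most $(3\sqrt q/\eta)^{dq}$ elements. For large $C_m$, with positive probability the preceding statement holds throughout the net and the stacked matrix of all $A_\ell$ has norm at most $3\sqrt{Lq}$. For arbitrary $Q$ and a nearest net point $Q'$ we then have
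$$\sum_\ell\|A_\ell(Q-Q')\|_F^2\le9Lq\eta^2=La^2/4 .$$
At most $L/4$ terms exceed $a^2$. So at least $L/4$ maps satisfy (3) on the range of $Q$, and we may assume $L/4>m^2d$.

Now take an $(a^2\gamma/4)$-net of the unit sphere of $\mathbb R^q$ with at most $C_m\gamma^{1-q}$ points $w$. The rays are the vectors $A_\ell^\top w$, each perturbed by at most $a\gamma/8$ so that any $d$ rays are linearly independent.

Suppose that a negative bag $X$ and a positive bag $Y$ have the same statistic, and let $y\in Y$ be positive. The set $X\cap Y$ has at most $q$ points. Choose $E$ to contain $y-z$ for all $z\in X\cap Y$. Every convex combination of these differences has length between $\gamma$ and $2$.

If $A_\ell$ satisfies (3), the separating hyperplane theorem gives a unit vector $w^*$ with $\langle w^*,A_\ell(y-z)\rangle\ge a\gamma$ for all $z\in X\cap Y$. Passing to the net loses at most $a\gamma/2$, and the perturbation loses at most $a\gamma/4$. Thus more than $m^2d$ rays $u$ satisfy $\langle u,y\rangle>\langle u,z\rangle$ for all $z\in X\cap Y$. This holds trivially if the intersection is empty.

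Each such ray attains its maximum over $Y$ at some $y'\notin X$. Since $h_X(u)=h_Y(u)$, it is orthogonal to a nonzero vector $y'-x'$ with $x'\in X$. There are at most $m^2$ such vectors, and each is orthogonal to fewer than $d$ rays. This is a contradiction. $\square$

For the lower bound we reverse the order of Lemma 4.3, choosing the negative bag first and the concept afterwards. The use of Šidák's inequality to find a long vector in an intersection of planks follows Gluskin (1989).

**Lemma 5.2** *If $d\ge2m$, then $N_\infty\ge\kappa_md\gamma^{2-m}$.*

**Proof:** The rays must span $\mathbb R^d$, since otherwise $\{0\}$ and $\{\gamma c\}$ have the same statistic for some $c$. This settles $m=2$.

Let $r=m-2\ge1$, and let $u_1,\dots,u_N$ be unit rays. Take a standard Gaussian $d\times r$ matrix $A$, and put
$$R_j=|A^\top u_j|,\qquad\rho=6r^{3/2}\gamma,\qquad\Lambda(y)=-\log\Pr(|Z|\le y).$$
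The density of $R_j$ is at most $C_my^{r-1}$. The function $\Lambda$ has a logarithmic singularity at $0$ and Gaussian decay at infinity. Hence
$$\mathbb E\Lambda(R_j/\rho)\le C_m\rho^r\int_0^\infty\Lambda(y)y^{r-1}dy=b_m\gamma^r$$
for a finite constant $b_m$. By Markov's inequality we can fix $A$ with $\|A\|_F^2\le4rd$ and $\sum_j\Lambda(R_j/\rho)\le2b_mN\gamma^r$.

Let $w_0,\dots,w_r$ be the unit vertices of a centered regular simplex in $\mathbb R^r$, whose inradius is $1/r$. The set $X=\{Aw_i/(2\sqrt{rd})\}$ lies in $B$, has at most $m-1$ points, and satisfies
$$h_X(\pm u_j)\ge\frac{R_j}{2r^{3/2}\sqrt d}.$$

Let $g$ be standard Gaussian in the orthogonal complement of the range of $A$. Each $\langle u_j,g\rangle$ has variance at most $1$, so Proposition 3.2 gives
$$\Pr\big(|\langle u_j,g\rangle|\le R_j/\rho\text{ for all }j\big)\ge\exp(-2b_mN\gamma^r).$$
The complement has dimension $n\ge d/2$. The Chernoff bound $\Pr(\chi_n^2\le n/4)\le e^{-n/4}$ therefore gives $\Pr(|g|^2\le d/8)\le e^{-d/8}$.

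If $2b_mN\gamma^r<d/8$, some $g$ lies in all the planks and has $|g|^2>d/8$. Since $2\sqrt8<6$, the vector $c=g/|g|$ and the set $X$ satisfy (2). $\square$

Combining the two lemmas, we obtain:

**Theorem 5.3** *For every $m\ge2$, $d\ge2m$ and $0<\gamma<1$,*
$$\kappa_m\,d\gamma^{2-m}\le N_\infty\le C_m\,d\gamma^{2-m}.$$

Thus pairs need $\Theta(d)$ rays regardless of the margin, and each further instance costs a factor of order $1/\gamma$.

Our upper bounds use only $h_Y(c)\ge h_X(c)+\gamma$, and the convex hulls of the two bags arising from (2) are at Hausdorff distance at least $\gamma$. The bounds of Theorems 4.4 and 5.3 therefore also answer a geometric question. They give the number of fixed support function queries needed to distinguish any two polytopes in $B$ that have at most $m$ vertices and Hausdorff distance at least $\gamma$.

## 6. Small Bags and the Linear Kernel

On large bags a higher degree saves at most powers of $\log m$. We now show that on small bags it saves an exponential factor.

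### 6.1 An Upper Bound

We combine the averages $A_\sigma$ at several scales into a more concentrated average. The construction is a generalized Jackson kernel, in the spirit of Newman and Shapiro (1964).

**Lemma 6.1** *If $m\le\gamma^{-2}$ and $d>m$, then $N_1\le d\exp(C\sqrt{m\log m}/\gamma)$.*

**Proof:** Put $k=\lceil40\gamma^{-1}\sqrt{(\log m)/m}\,\rceil$ and $D=k(m+1)$. Then $\max(m,1/\gamma)\le D\le C\sqrt{m\log m}/\gamma$. Let $Q$ be the polynomial of degree $k-1$ with
$$Q(\cos^2\varphi)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2 .$$
By the Chebyshev recurrence, its absolute coefficients sum to at most $9^k$. Hence
$$P(z)=(zQ(z))^{m+1}=\sum_{\ell=m+1}^Da_\ell z^\ell\quad\text{with}\quad\sum_\ell|a_\ell|\le9^D .$$

Let $z=e^{-r^2}=\cos^2\varphi$ with $0<\varphi<\pi/2$. Then
$$0\le zQ(z)\le\frac1{k^2(e^{r^2}-1)}\le(kr)^{-2}.$$
Also $\varphi\le r$, because $\cos^2\varphi\le e^{-\varphi^2}$. For $r\le1/(2k)$ it follows that $zQ(z)\ge\frac34(\frac{23}{24})^2>\frac12$.

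Define $w(v)=P(e^{-|v|^2})$ on $\mathbb R^m$, and let $V_m$ be the volume of the unit ball there. The two estimates give
$$I:=\int w\ge2^{-m-1}V_m(2k)^{-m},\qquad\int_{|v|>4/k}|v|\,w(v)\,dv\le V_m(4k)^{-m-1}.$$
So $|v|$ has mean at most $5/k$ under the radial probability density $w/I$.

Given $X$ and $c$, identify $\mathbb R^m$ with a subspace of $c^\perp$ that contains the projections of the instances. The mean of $h_X$ on its unit sphere is at most $2\sqrt{(\log m)/m}$, since a standard Gaussian vector there has mean length at least $\sqrt{m/2}$. Convexity and subadditivity now give
$$h_X(c)\le\frac1I\int h_X(c+v)w(v)\,dv\le h_X(c)+\gamma/4 .$$

The middle term equals $\sum_\ell b_\ell A_{\sqrt{2\ell}}(X,c)$, where $b_\ell=a_\ell(\pi/\ell)^{m/2}/I$ does not depend on $X$ or $c$. Since $V_m\ge(\pi/m)^{m/2}$, we have $\sum|b_\ell|\le9^D(4k)^{m+1}\le36^D$.

Apply Lemma 4.1 for each $\sigma=\sqrt{2\ell}$, with $\delta=36^{-D}\gamma/8$ and a common $\delta$-net of the sphere. Together these systems have at most $de^{CD}$ rays. For every unit vector $c$, a nearest net point yields a linear function $F$ of the statistic with $-\gamma/4\le F(X)-h_X(c)\le\gamma/2$ on all bags. Thresholding $F$ separates $(c,\theta)$. $\square$

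### 6.2 A Lower Bound

We need two preparatory lemmas. The first shows that a linear minimax classifier must approximate the value $h_X(c)$ on certain bags, because a translation of the bag acts linearly on the statistic.

**Lemma 6.2** *Let $\gamma\le1/2$, and suppose that $k_{U,1}$ separates $(c,0)$. There is a function $F(X)=\sum_j\lambda_jh_X(u_j)$ such that every set $X=\{\pm x_0,\dots,\pm x_n\}\subseteq\mathbb R^d$ with $2n+2\le m$ satisfies*
$$\big|F(X)-|\langle c,x_0\rangle|\big|\le3\xi+12\gamma R .$$
*Here $R=\max_{i\ge0}|x_i|$ and $\xi=\max_{i\ge1}|\langle c,x_i\rangle|$, with $\xi=0$ if $n=0$.*

**Proof:** On a translate $X+\tau c$ of a symmetric set, the separating function has the form $F(X)+\alpha\tau-\vartheta$, with $F$ as stated and constants $\alpha,\vartheta$. The bag $\{0\}$ is negative and $\{\gamma c\}$ is positive. We may thus rescale to have $\alpha=1$ and $0<\vartheta<\gamma$.

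The claim is homogeneous in $X$, so assume $R=1/4$. All translates below then lie in $B$. Write $h=h_X(c)$.

- The bag $X-hc$ is negative, so $F(X)<h+\gamma$.
- If $h\ge\xi+\gamma$, then $X+(\gamma-h)c$ has one positive instance and all others negative. Hence $F(X)>h-\gamma$.
- If $h<\xi+\gamma$, we use that all instances of $X+(h+\gamma)c$ are positive. Hence $F(X)>-h-\gamma>h-2\xi-3\gamma$.

Since $h$ is within $\xi$ of $|\langle c,x_0\rangle|$, the claim follows. $\square$

The weights $\lambda_j$ may be arbitrarily large. The second lemma nevertheless bounds their moments for a suitable concept. Expanding $|t|$ in spherical harmonics is a standard method for zonoids (Bourgain et al., 1989). Averaging over directions is also how Yehudai and Shamir (2019) limit the approximation of a single neuron by random features. For the facts on spherical harmonics see Groemer (1996).

**Lemma 6.3** *Let $d\ge3$ and let $u_1,\dots,u_N$ be unit vectors. There is a unit vector $c$ with the following property. If $\phi(z)=\sum_j\lambda_j|\langle u_j,z\rangle|$ satisfies $|\phi|\le M$ on the unit sphere, then for all even $k\ge0$,*
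$$\Big|\sum_j\lambda_j\big(\sqrt d\,\langle u_j,c\rangle\big)^k\Big|\le Md\sqrt N\;32^k\,\mathbb EZ^k .$$

**Proof:** Work in $L^2$ of the uniform probability measure on the sphere. Write $g^{(\ell)}$ for the spherical harmonic component of degree $\ell$ of a function $g$. Let $(g_i)$ be an orthonormal basis for the span of the functions $|\langle u_j,\cdot\rangle|$. The mean of $\sum_{i,\ell}g_i^{(\ell)}(c)^2$ over $c$ is at most $N$, so we can choose $c$ where the sum is at most $N$. By Cauchy–Schwarz, $|\phi^{(\ell)}(c)|\le M\sqrt N$ for all $\ell$.

Let $Y_\ell$ be the orthonormal polynomials for the law of $T_d$, and expand $|t|=\sum_\ell\alpha_\ell Y_\ell(t)$. Each $Y_\ell(\langle u_j,\cdot\rangle)$ is a spherical harmonic of degree $\ell$, so
$$\phi^{(\ell)}(c)=\alpha_\ell\sum_j\lambda_jY_\ell(\langle u_j,c\rangle).$$

The operator $g\mapsto f_d^{-1}((1-t^2)f_d\,g')'$ has eigenvalue $-\ell(\ell+d-2)$ on $Y_\ell$ and eigenvalue $-(d-1)$ on $t$. Green's identity on $[0,1]$ therefore gives, for even $\ell$,
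$$\alpha_\ell=-\frac{2f_d(0)Y_\ell(0)}{(\ell-1)(\ell+d-1)} .$$
The harmonics of degree $\ell$ have dimension $D_\ell\ge\binom{d+\ell-2}{\ell}$, and
$$Y_\ell(0)^2=D_\ell\Big(\frac{(\ell-1)!!}{(d-1)(d+1)\cdots(d+\ell-3)}\Big)^2\ge\frac{((\ell-1)!!)^2}{\ell!}\ge\frac1{\ell+1}.$$
Thus $|\alpha_\ell|\ge d^{-1}(\ell+1)^{-3}$, and for even $\ell$,
$$\Big|\sum_j\lambda_jY_\ell(\langle u_j,c\rangle)\Big|\le Md\sqrt N(\ell+1)^3 .$$

Finally, expand $(\sqrt d\,t)^k$ in the $Y_\ell$ with even $\ell\le k$. Each coefficient has absolute value at most
$$\sqrt{(2k-1)!!}\le\sqrt{2^kk!}\le2^{k/2}\sqrt{k+1}\;\mathbb EZ^k .$$
Sum over $\ell$ and use $k+1\le2^k$. $\square$

A positive instance at the center of a bag is invisible to high order, yet a linear classifier must notice it after a displacement of order $\gamma$. The next proof turns this into a lower bound.

**Lemma 6.4** *There is an absolute constant $\gamma_0>0$ such that $N_1\ge\exp(\kappa\sqrt m/\gamma)$ whenever $\gamma\le\gamma_0$, $m\le\gamma^{-2}$ and $d\ge2\gamma^{-2}\log m$.*

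**Proof:** By monotonicity assume $d=\lceil2\gamma^{-2}\log m\rceil\le\gamma^{-3}$. Suppose that $N$ unit rays suffice. Take $c$ from Lemma 6.3 and then $F$ from Lemma 6.2. For unit $z$ we have $|F(\{\pm z\})|\le7$, so Lemma 6.3 applies with $M=7$. Put $S=7d\sqrt N$ and $s_j=\sqrt d\,\langle u_j,c\rangle$.

Let $n$ be the largest odd integer not exceeding $\max(1,10^{-9}m)$. Let $x_1,\dots,x_n$ be independent centered Gaussian vectors with covariance $I_d/d$. For real $y$ define
$$X_y=\begin{cases}\{\pm yc,\pm x_1,\dots,\pm x_n\}&\text{if }m\ge4,\\ \{\pm(yc+x_1)\}&\text{if }m\le3,\end{cases}\qquad\psi(y)=\mathbb E[F(X_y)-F(X_0)].$$

We have $\mathbb E\max_i|\langle c,x_i\rangle|\le\sqrt{2\log(2n)/d}\le\gamma$. For $|y|\le1$, the largest norm in $X_y$ has mean at most $3$. Applying Lemma 6.2 to $X_y$ and to $X_0$ gives
$$\big|\psi(y)-|y|\big|\le80\gamma\quad\text{for }-1\le y\le1. \tag{4}$$

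Next we compute $\psi$. Let $J(a)=\int_0^a\operatorname{erf}(r/\sqrt2)^n\,dr$, an even entire function. For independent standard normal $Z_i$ we have $\mathbb E(|a|-\max_{i\le n}|Z_i|)_+=J(a)$. For $n=1$ we also have $\mathbb E|a+Z|-\mathbb E|Z|=J(a)$. In both cases, therefore,
$$\psi(y)=d^{-1/2}\sum_j\lambda_jJ(ys_j).$$
So $\psi(y)=\sum_k\psi_ky^k$ is even and entire, and it vanishes to order at least $n+1$ at $0$.

The Taylor coefficients of $J$ are dominated in absolute value by those of $a^{n+1}e^{na^2/2}$. Put $\rho=1/(64\sqrt n)$. Lemma 6.3 and the inequality $x\le e^{x^2/2}$ give
$$\sum_k|\psi_k|\rho^k\le S\,\mathbb E\Big[\Big(\frac{|Z|}{2\sqrt n}\Big)^{n+1}e^{Z^2/8}\Big]\le S\,\mathbb Ee^{3Z^2/8}=2S .$$
Hence the Taylor polynomial $P$ of degree $D=\lceil\log_2(2S/\gamma)\rceil$ is within $\gamma$ of $\psi$ on $[-\rho/2,\rho/2]$.

The polynomial $Q(x)=P(\rho x/2)/(\rho x/2)$ is divisible by $x^n$. Put $\varepsilon=324\gamma/\rho$, which is less than $1$ by the choice of $n$ if $\gamma_0$ is small. By (4),
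$$|Q(x)-\operatorname{sign}x|\le1/2\quad\text{for }\varepsilon\le|x|\le1. \tag{5}$$

Let $H=\max_{[-1,1]}|Q|$. Bernstein's growth inequality (DeVore & Lorentz, 1993, Chapter 4) gives $|Q(z)|\le H(|z|+\sqrt{1+|z|^2})^D\le He^{D|z|}$ for complex $z$. The maximum principle for $Q(z)/z^n$ on the disc of radius $n/D$ then yields
$$|Q(x)|\le H(eD|x|/n)^n\quad\text{for }|x|\le n/D .$$

Suppose that $D\varepsilon\le n/11$. Then $|Q|\le H/4$ on $[-\varepsilon,\varepsilon]$. The maximum $H>0$ is thus attained outside this interval, and (5) gives $H\le3/2$. But then $Q(\varepsilon)\le3/8$, which contradicts (5).

Consequently $D>n/(11\varepsilon)\ge\kappa\sqrt m/\gamma$. Since $D\le1+\log_2(14\gamma^{-4}\sqrt N)$, the lemma follows for small $\gamma_0$. $\square$

Lemmas 6.1 and 6.4 give:

**Theorem 6.5** *For $0<\gamma\le\gamma_0$, $2\le m\le\gamma^{-2}$ and $d\ge2\gamma^{-2}\log m$,*
$$\exp(\kappa\sqrt m/\gamma)\le N_1\le d\exp(C\sqrt{m\log m}/\gamma).$$

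**Example 6.1** *Let $m=3$ and $d=\lceil3\gamma^{-2}\rceil$. As $\gamma\to0$, the polynomial minimax kernel needs $\Theta(\gamma^{-3})$ rays, while the linear one needs $e^{\Theta(1/\gamma)}$.*

## 7. Conclusions and Future Work

The minimax kernel does have a separation theorem, and the number of rays it requires is only linear in the dimension. The cost lies in the bag size. For large bags the exponent of $m$ is exactly $1+1/\gamma^2$. Random rays with a linear classifier attain it, and neither better rays nor a nonlinear classifier can improve it. For bags of fixed size, polynomially many rays in $1/\gamma$ suffice, but only with a nonlinear kernel. These are worst-case statements. They agree with the explanation that Gärtner et al. (2002) gave for their experiments, but make no claim about the Musk data itself.

Two questions remain. The exponents in Theorem 6.5 differ by a factor of $\sqrt{\log m}$, and we do not know whether that factor is needed. Theorem 5.3 also places no bound on the degree. It would be useful to know how the number of rays falls from exponential to polynomial as the degree grows.

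## References

Ball, K. (1997). An elementary introduction to modern convex geometry. *Flavors of Geometry* (pp. 1–58). Cambridge University Press.

Ball, K. (2001). The complex plank problem. *Bulletin of the London Mathematical Society*, *33*, 433–442.

Bao, H., Sakai, T., Sato, I., & Sugiyama, M. (2018). Convex formulation of multiple instance learning from positive and unlabeled bags. *Neural Networks*, *105*, 132–141.

Bhattacharyya, C., Kannan, R., & Kumar, A. (2023). Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Bourgain, J., Lindenstrauss, J., & Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, *162*, 73–141.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Springer-Verlag.

Dhulipala, L., Hadian, M., Jayaram, R., Lee, J., & Mirrokni, V. (2024). MUVERA: Multi-vector retrieval via fixed dimensional encodings. *Advances in Neural Information Processing Systems*.

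Doran, G., & Ray, S. (2014). A theoretical and empirical analysis of support vector machine methods for multiple-instance classification. *Machine Learning*, *97*, 79–102.

Dym, N., & Gortler, S. J. (2022). Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

Gärtner, T., Flach, P. A., Kowalczyk, A., & Smola, A. J. (2002). Multi-instance kernels. *Proceedings of the 19th International Conference on Machine Learning* (pp. 179–186). Morgan Kaufmann.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, *64*, 85–96.

Graham, R., & Oberman, A. M. (2017). Approximate convex hulls: Sketching the convex hull using curvature. arXiv:1703.01350.

Groemer, H. (1996). *Geometric applications of Fourier series and spherical harmonics*. Cambridge University Press.

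Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae*, *7*, 403–410.

Jayaram, R., Lin, H., Mirrokni, V., & Woodruff, D. P. (2026). Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

Newman, D. J., & Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. *On Approximation Theory* (pp. 208–219). Birkhäuser.

Ortega-Moreno, O. (2021). The complex plank problem, revisited. arXiv:2111.03961.

Pham, N. (2021). Simple yet efficient algorithms for maximum inner product search via extreme order statistics. *Proceedings of the 27th ACM SIGKDD Conference on Knowledge Discovery and Data Mining*.

Sabato, S., & Tishby, N. (2012). Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, *13*, 2999–3039.

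Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, *62*, 626–633.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. *Compressed Sensing* (pp. 210–268). Cambridge University Press.

Yehudai, G., & Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *Advances in Neural Information Processing Systems*.
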